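# How Much Can a Conditionally Invariant Representation Keep? The Capacity of Generalized Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized label shift (GLS) asks for a representation whose law given the label is the same in every domain. With noiseless labels this requirement costs nothing. We determine its cost with noisy labels. Consider $M$ domains and many classes, where each class is confused with few others and the confusions of different domains are unrelated. We characterize the pairs of label information and accuracy that conditionally invariant representations can attain. They are exactly the pairs attained by classifiers with a reject option, when abstentions are charged once and mistakes are summed over domains. For domains with symmetric classes the answer is explicit. If the pointwise Bayes risk $r$ has the same law in each domain, the optimal invariant error is $\mathbb E\min(1,Mr)$. Asymptotically all label information can be kept if and only if the Bayes errors of the domains sum to at most one. Under pairwise label noise, the fraction that can be kept drops from one to zero past this threshold. The optimum is attained by a random walk in which each domain replays the mistakes of the others. We also give the exact finite-class form of the additive law.

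## 1 Introduction

Domain-adversarial training learns features with the same distribution in all domains [7]. Zhao et al. [20] showed that this forces errors when the label distributions differ. Tachet des Combes, Zhao, Wang and Gordon [16] therefore proposed *generalized label shift* (GLS), which requires invariance only conditionally on the label. Their main argument for GLS is that a perfect classifier satisfies it when labels are noiseless. They also suggest that their framework might remove the harm caused by using too many source domains.

Their joint error guarantee under GLS is useful only if an accurate conditionally invariant representation exists. With noisy labels, existence is no longer automatic. For two classes, the answer is the intersection of the ROC regions of the domains [9]. In particular, if every domain has a classifier with error at most $\varepsilon<1/2$ on both classes, then so does an invariant predictor, however many domains there are. We show that problems with many classes obey a different law.

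First, we show how to turn classifiers with a reject option into an exactly invariant representation, whose error is at most their common abstention rate plus the *sum* of their mistake rates (Lemma 3.1). Second, and this is our main result, we prove a matching converse. When the domains have sparse and unrelated confusions, every approximately invariant representation can be converted back into such classifiers, with asymptotically no loss of accuracy or information (Theorem 3.1). Third, for symmetric classes we solve the resulting problem in closed form (Theorem 3.2). The answer depends on more than the Bayes error. At Bayes error $\varepsilon$, the invariant error is $2\varepsilon$ for visible ambiguity, about $2\sqrt{M-1}\,\varepsilon$ for well-separated Gaussian pairs, and $\min(1,M\varepsilon)$ for label noise. Finally, we find the exact correction for finitely many classes (Theorem 3.3), and show that importance weighting does not remove the harm of many sources (Proposition 4.1).

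These results concern which representations exist. Our constructions use labels from every domain, and our converse holds even for a learner who knows all the distributions.

## 2 Preliminaries

**Notation.** There are $k\ge2$ classes and $M\ge2$ domains. Domain $e\in[M]$ is given by class-conditional laws $(P_{e,y})_{y\in[k]}$ on an input space $\mathcal X_e$. GLS does not involve the label distributions, which may be arbitrary. We weight classes equally when measuring performance: under $\Pr_e$, the label $Y$ is uniform and $X\sim P_{e,Y}$. A bar denotes an average over $y\in[k]$.

Let $h_e^*$ be the Bayes classifier under $\Pr_e$, with ties broken uniformly. The *pointwise Bayes risk* is
$$r_e(X)=1-\max_y\Pr\nolimits_e(Y=y\mid X).$$

**Conditionally invariant representations.** A representation $Z$ consists of randomized encoders $g_e:\mathcal X_e\to\mathcal Z$ into a common measurable space. Let $Q_{e,y}$ be the law of $Z$ given $Y=y$ in domain $e$. The *mismatch* of class $y$ is
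$$\delta(y)=\max_{e,f}d_{\rm TV}(Q_{e,y},Q_{f,y}).$$
The representation satisfies GLS if $\delta\equiv0$. Its accuracy and its fraction of label information are
$$\operatorname{acc}(Z)=\sup_h\Pr\nolimits_1(h(Z)=Y),\qquad \operatorname{info}(Z)=\frac{I_1(Z;Y)}{\log k}.$$
Both are computed in domain 1. Our constructions meet the same bounds in every domain.

**Shared and deterministic encoders.** Separate encoders are suggested in [16, §3.1], and allowing them strengthens our converse. If the domains occupy disjoint parts of one input space, separate encoders combine into a single one. If all $P_{e,y}$ are atomless, our constructions can also be made deterministic. Indeed, given finitely many atomless laws, any randomized rule with finitely many outputs has a deterministic counterpart with the same output distribution under each law [5].

## 3 Main Results

All omitted proofs are in Appendix A.

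### 3.1 From Abstention to Invariance

**Definition 3.1 (Team).** A *team* consists of one randomized classifier $s_e:\mathcal X_e\to[k]\cup\{\bot\}$ per domain, where $\bot$ means abstention. Put
$$A_e(y,j)=\Pr\nolimits_e(s_e(X)=j\mid Y=y),\qquad T_e(y)=1-A_e(y,\bot),\qquad \beta_e(y)=\sum_{j\in[k]\setminus\{y\}}A_e(y,j).$$
The *coverage*, *score* and *defect* of the team on class $y$ are
$$T(y)=\max_eT_e(y),\qquad \sigma(y)=T(y)-\sum_e\beta_e(y),\qquad d(y)=T(y)-\min_eT_e(y)+\max(0,-\sigma(y)).$$

Zero defect means that the members answer equally often on each class and that the score is nonnegative. We use the same terms for any stochastic matrices $A_e$ from $[k]$ to $[k]\cup\{\bot\}$.

**Lemma 3.1 (Replay).** *Suppose that $T_e(y)=T(y)$ and $\sigma(y)>0$ for all $e,y$. Then there are stochastic matrices $K_e$ such that $A_1K_1=\dots=A_MK_M=:C$, with*
$$C(y,\bot)=1-T(y),\qquad C(y,y)\ge\sigma(y).$$

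**Remark.** Post-processing $s_e$ by $K_e$ gives exact GLS. In particular, take classifiers that never abstain and have worst-class errors $\varepsilon_e$ (the *balanced error rate* of [16]). Then some GLS representation has worst-class error at most $\sum_e\varepsilon_e$. No relation between the domains is needed.

### 3.2 From Invariance to Abstention

We now fix $M$ and consider a sequence of problems with $k\to\infty$.

**Definition 3.2 (Sparse confusions).** The sequence is *sparse* if for every $\tau>0$ there is a $\Delta$ with the following property. For all $k$ and $e$, some graph $H_e$ on $[k]$ of maximum degree at most $\Delta$ satisfies
$$\Pr\nolimits_e\big(Y\text{ is equal or adjacent to }h_e^*(X)\big)\ge1-\tau.$$

For example, Gaussian classes with identity covariance in a fixed dimension are sparse if their means are a fixed distance apart or more. To see this, join means that lie within a large constant distance of each other.

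To model unrelated confusions, we *relabel at random*: the class names in each domain are permuted by an independent uniform permutation. This does not change the difficulty of any single domain. Representations and teams may depend on the permutations.

**Definition 3.3.** A pair $(\iota,a)\in[0,1]^2$ is *attainable* if some sequence of representations has
$$\bar\delta\to0,\qquad \liminf\operatorname{info}(Z)\ge\iota,\qquad \liminf\operatorname{acc}(Z)\ge a.$$

**Theorem 3.1 (Invariance is equivalent to abstention).** *Take any sparse sequence of problems and relabel at random. With probability one, the following holds for all $(\iota,a)\in[0,1]^2$. The pair is attainable if and only if some sequence of teams has*
$$\bar d\to0,\qquad \liminf\bar T\ge\iota,\qquad \liminf\bar\sigma\ge a.$$
*The "if" direction holds for every relabeling.*

**Remark.** GLS couples the domains through $k$ distributions on an arbitrary feature space. A team couples them only through their class-wise rates of answering and erring. The theorem says that these rates are all that matters. The converse is robust: a mismatch $\bar\delta$ changes its conclusions by $O(M\bar\delta)$. Randomness is used only to obtain the deterministic condition (2) in the appendix.

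### 3.3 The Information–Accuracy Region

Call a domain *symmetric* if the law of $(Y,h_e^*(X),r_e(X))$ is invariant under a transitive group of label permutations acting on the first two coordinates. Suppose that $r_e(X)$ converges in law as $k\to\infty$, and let $q_e$ be the quantile function of the limit. Define the concave function
$$F(T)=T-\sum_{e=1}^M\int_0^Tq_e(u)\,du,\qquad T\in[0,1].$$

**Theorem 3.2 (Capacity of GLS).** *Take a sparse sequence of symmetric domains whose pointwise Bayes risks converge in law, and relabel at random. With probability one, the set of attainable pairs is*
$$\big\{(\iota,a)\in[0,1]^2:\ a\le F(T)\text{ for some }T\in[\iota,1]\big\}.$$
*Every such pair with $a>0$ is attained with exact GLS, and with asymptotic accuracy at least $a$ on every class. In particular,*
$$\text{smallest error}=\int_0^1\min\Big(1,\sum_eq_e(u)\Big)du,\qquad \text{largest information}=\max\{T:F(T)\ge0\}.\tag{1}$$

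**Remark.** If the limiting risks all have the law of $r$, the smallest error is $\mathbb E\min(1,Mr)$. It is attained by discarding the inputs on which the Bayes classifier is less than $1-1/M$ confident. Also, $F(1)$ equals one minus the sum of the limiting Bayes errors. So $\iota=1$ is attainable exactly when that sum is at most one. The information bound applies to the features themselves, whatever head is later trained on them.

### 3.4 Finitely Many Classes

With few classes, the confusions of different domains must overlap, which lowers the cost. For classifiers with worst-class errors $\varepsilon_e\in(0,1/2)$, the guaranteed saving can be computed exactly.

Put $t_e=\varepsilon_e/(1-\varepsilon_e)$. A *word* is a finite sequence over $[M]$ with no two consecutive letters equal. Its weight $t_w$ is the product of the $t_e$ over its letters, and the empty word has weight 1. Let $\Lambda_k$ be the total weight of the $k$ heaviest words.

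**Theorem 3.3.** *Suppose that each domain $e$ has a classifier with worst-class error at most $\varepsilon_e$.*

*(a) Some GLS representation has a head with worst-class error at most $1-1/\Lambda_k$. For all $k$, $M$ and $(\varepsilon_e)$, there are domains on which this is optimal.*

*(b) Let all $\varepsilon_e=\varepsilon$, and allow $\max_y\delta(y)\le\delta$ for some $\delta\le\varepsilon$. The best possible guarantee on the error of a common head, over all classes and domains, is exactly $\delta+(1-\delta/\varepsilon)(1-1/\Lambda_k)$.*

**Remark.** There are $M(M-1)^{\ell-1}$ words of length $\ell\ge1$. For equal errors, summing the geometric series gives $1-1/\Lambda_k\uparrow\min(1,M\varepsilon)$, in agreement with (1).

## 4 Practical Implementation

### 4.1 Algorithm

The matrices $K_e$ of Lemma 3.1 are the following procedure.

> **Algorithm 1 (Replay), run in domain $e$ on input $x$.**
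> 1. Set $j\leftarrow s_e(x)$. If $j=\bot$, output $\bot$. Otherwise enter the state $(j,e)$.
> 2. From a state $(j,f)$, output $j$ with probability $\sigma(j)/A_f(j,j)$. For each domain $f'\ne f$ and label $j'\neq j$, move to $(j',f')$ with probability $A_{f'}(j,j')/A_f(j,j)$.
> 3. Repeat step 2 until a label is output.

The expected number of steps is at most $1/\min_y\sigma(y)$. The algorithm can be run with estimated matrices that satisfy the hypotheses of the lemma. If their rows are within $\eta$ of the true rows in total variation, data processing bounds the mismatch by $2\eta$.

### 4.2 Examples

**Three kinds of noise.** Split the classes into pairs, and let the input reveal the pair together with a noisy indication of the member. The three models below are sparse and symmetric, and each has Bayes error $\varepsilon<1/2$. Formula (1) gives the following values.

| Indication of the member | Smallest invariant error |
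|---|---|
| Erased with probability $2\varepsilon$ | $2\varepsilon$ |
| $\mathcal N(\pm\rho/2,1)$, where $\varepsilon=\Phi(-\rho/2)$ | $\Phi(-\frac\rho2+\frac\lambda\rho)+(M-1)\Phi(-\frac\rho2-\frac\lambda\rho)$, where $\lambda=\ln(M-1)$ |
| Flipped with probability $\varepsilon$ | $\min(1,M\varepsilon)$ |

As $\rho\to\infty$ with $M$ fixed, the Gaussian value is asymptotic to $2\sqrt{M-1}\,\varepsilon$. If instead $\lambda\sim c\rho^2$, it tends to 0 for $c<1/2$ and to 1 for $c>1/2$.

In the last row, each input carries all but one bit of the label, and $F(T)=(1-M\varepsilon)T$. With 10% flips, nine domains admit an exactly invariant representation with $(1-o(1))\log k$ of label information. With eleven domains, every invariant representation has $o(\log k)$.

**Moderate $k$.** For $k=65$ and $\varepsilon=10\%$, the value in Theorem 3.3(a) is 20.0%, 39.2%, 51.8% and 73.4% for $M=2,4,6$ and $20$.

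**Importance-weighted alignment.** The extension suggested in [16, §6] aligns every source, after reweighting, with every target. Even with the true weights, this can create an error that grows with the number of sources.

**Proposition 4.1.** *Let $m=\min(M,k-1)$ and $\varepsilon<1/2$. There are $M$ sources, each with a classifier of worst-class error at most $\varepsilon$, and two noiseless targets sharing an encoder, with the following property. Suppose every source–target pair is exactly aligned under the true weights. Then any head with accuracy at least $a$ on every source class has error at least $ma\varepsilon/(1-\varepsilon)$ on one target class.*

## 5 Related Work

Conditionally invariant components were studied by Gong et al. [8] before GLS was formulated in [16]. Luo and Ren [12] and Wu et al. [18] prove risk guarantees for such representations. Nguyen et al. [13] give an example in which invariance across all domains discards features that are useful on subsets of them. The trade-offs in [20, 21] concern marginal invariance.

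With domains read as groups, GLS for a predictor is equalized odds. Hardt, Price and Srebro [9] introduced randomized post-processing for this constraint and solved the binary case. Multiclass work formulates the optimum as the solution of a constrained program [15, 19]. Accuracy bounds and impossibility results appear in [14, 17, 22]. To our knowledge, this literature contains neither the equivalence with abstention nor the information–accuracy region.

A GLS representation is a common garbling of statistical experiments in Blackwell's sense [3]. There need not be a most informative one [2]. Its largest mutual information with the label is Kolchinsky's Blackwell redundancy [11].

We borrow three classical ideas. The optimal reject rule is due to Chow [4]; see [6] for risk–coverage curves. Lemma A.1 adapts the first-moment proof of small-set expansion [10]. The lower bound in Theorem 3.3 chains likelihood ratios along a graph, as in utility bounds for differential privacy [1].

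## 6 Conclusion and Future Work

Conditioning on the label removes the cost that label shift imposes on invariant representations. A second cost remains, caused by domains that make different mistakes. We have determined it for sparse, unrelated confusions: abstentions are shared, and mistakes add up.

**Extensions.** When domains share confusions, our construction still applies but need not be optimal. We have not determined the region for diffuse confusions, or for a single encoder on overlapping domains. Finding these representations without target labels is a separate problem.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

We have
$$\sigma(j)+\sum_{f'\ne f}\beta_{f'}(j)=T(j)-\beta_f(j)=A_f(j,j).$$
So $A_f(j,j)>0$, and the probabilities in step 2 of Algorithm 1 sum to one. Each step stops with probability at least $\min_j\sigma(j)>0$.

Let $\nu_{j,f}$ be the output law from state $(j,f)$, and let $\mathbf 1_j$ be the point mass at $j$. Row $y$ of $A_eK_e$ is
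$$(1-T(y))\mathbf 1_\bot+A_e(y,y)\nu_{y,e}+\sum_{j\ne y}A_e(y,j)\nu_{j,e}.$$
Expanding $\nu_{y,e}$ by one step turns this into
$$(1-T(y))\mathbf 1_\bot+\sigma(y)\mathbf 1_y+\sum_{f=1}^M\sum_{j\ne y}A_f(y,j)\nu_{j,f}.$$
This expression does not depend on $e$. No $\nu_{j,f}$ puts mass on $\bot$, so both claims about $C$ follow. ∎

### A.2 Two Combinatorial Lemmas

Fix $\tau\in(0,1)$. Take $\Delta\geq1$ and the graphs $H_e$ from Definition 3.2, relabeled together with their domains.

The *shortlist* $L_e(X)$ consists of $h_e^*(X)$ and its neighbors in $H_e$. Put $m_e(y)=\Pr_e(y\notin L_e(X)\mid Y=y)$, so that $\bar m_e\le\tau$. Let $G_e$ join distinct labels at distance at most two in $H_e$. Every shortlist is a clique of $G_e$, and $G_e$ has degree at most $\Delta^2$. The union $G$ of the $G_e$ has degree at most $D=M\Delta^2$.

For $S\subseteq[k]$, define
$$\operatorname{rk}_e(S)=|S|-\#\{\text{components of }G_e[S]\},\qquad \operatorname{rk}(S)=\sum_e\operatorname{rk}_e(S).$$

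**Lemma A.1.** *There is $\gamma\in(0,1/2)$ such that, almost surely, for all large $k$ there is a set $B$ of at most $\tau k$ labels with*
$$\operatorname{rk}(S)\le(1+\tau)|S|-1\quad\text{for all }S\subseteq[k]\setminus B\text{ with }1\le|S|\le\gamma k.\tag{2}$$

*Proof.* Let $s\le k/2$. In a graph of degree at most $\Delta^2$, at most $\binom kc2^{\Delta^2s}$ sets of size $s$ induce $c$ components. Indeed, such a set is specified by choosing one root per component and then recording, for each vertex discovered, which of its neighbors belong to the set.

Also $\binom kc/\binom ks\le(2s/k)^{s-c}$. Hence a fixed set $S$ of size $s$ satisfies
$$\Pr(\operatorname{rk}_e(S)=n)\le2^{(\Delta^2+1)s}(s/k)^n.$$
The ranks are independent across $e$. There are at most $2^{Ms}$ rank vectors and at most $(3k/s)^s$ sets. With $C_0=3\cdot2^{M(\Delta^2+2)}$, we obtain for every $x\ge0$
$$\mathbb E\,\#\{S:|S|=s,\ \operatorname{rk}(S)\ge s+x\}\le C_0^s(s/k)^x.\tag{3}$$

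Put $s_0=\lceil4/\tau\rceil$, and choose $\gamma<1/2$ with $C_0\gamma^{\tau/2}\le1/2$.

*Large sets.* By (3), the probability that some $S$ with $s_0\le|S|\le\gamma k$ has $\operatorname{rk}(S)\ge(1+\tau/2)|S|$ is at most
$$\sum_{s\ge s_0}C_0^s(s/k)^2\gamma^{\tau s/2-2}\le(\gamma k)^{-2}\sum_ss^22^{-s}=O(k^{-2}).$$
Outside this event, all these sets satisfy the inequality in (2), because $\tau|S|/2\ge1$.

*Small sets.* Call a nonempty set *dense* if $\operatorname{rk}(S)\ge|S|$. A union of two disjoint dense sets is dense. Let $B$ be the union of a maximal disjoint family of dense sets of size less than $s_0$. A nonempty set of size less than $s_0$ that avoids $B$ is not dense, so it satisfies (2).

If $|B|>\tau k$, then pairwise unions from the family give $\Omega(k^2)$ dense sets of size less than $2s_0$. By (3), the expected number of such sets is $O(1)$. So this event also has probability $O(k^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

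Given a total order on a set $S$, let $n(y)$ be the number of domains $e$ in which $y$ has an earlier $G_e$-neighbor in $S$.

**Lemma A.2.** *Assume (2). Let $S\subseteq[k]\setminus B$ with $|S|\le\gamma k$, and let $j\in S$. There is a random order on $S$ such that*
$$\mathbb E\,n(y)\le1+\tau-\mathbb 1\{y=j\}\qquad\text{for every }y\in S.$$

*Proof.* By the minimax theorem, it suffices to find, for each $\omega\in\mathbb R_{\ge0}^S$, an order with
$$\sum_y\omega_yn(y)\le(1+\tau)\sum_y\omega_y-\omega_j.$$
Order $S$ by decreasing $\omega$. For $0\le u<\max\omega$, the set $S_u=\{y:\omega_y>u\}$ is a nonempty initial segment. The first vertex of each component of $G_e[S_u]$ has no earlier $G_e$-neighbor. Thus
$$\sum_{y\in S_u}n(y)\le\operatorname{rk}(S_u)\le(1+\tau)|S_u|-1.$$
Integrate over $u$ and use $\max\omega\ge\omega_j$. ∎

### A.3 Proof of Theorem 3.1: From a Representation to a Team

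Work on the probability-one event on which Lemma A.1 holds for $\tau=1/2,1/3,\dots$. Fix one such $\tau$, a large $k$, and a representation $Z$. Let $c_z$ be the posterior of $Y$ given $Z=z$ in domain 1, and let $h(z)$ maximize $c_z$. Then $\operatorname{acc}(Z)=\Pr_1(h(Z)=Y)$.

**Step 1: a level set with a light boundary.** Put $\theta_l=(D/\tau)^l/(\gamma k)$. The intervals $[\theta_{l-1},\theta_l)$ for $1\le l\le\lceil1/\tau\rceil$ are disjoint. So one of them contains $c_Z(Y)$ with $\Pr_1$-probability at most $\tau$. Fix that $l$. Then $1\le k\theta_l=O(1)$ as $k\to\infty$. Define
$$S_z=\{y\notin B:c_z(y)\ge\theta_l\},$$
so that $|S_z|\le1/\theta_l\le\gamma k$.

Let $\partial S_z$ be the set of labels outside $S_z$ with a $G$-neighbor in $S_z$. It has at most $D/\theta_l$ elements. Those with posterior below $\theta_{l-1}$ have total posterior mass at most $\tau$. The others lie in $B$ or have posterior in the chosen interval. Hence $\Pr_1(Y\in\partial S_Z)\le3\tau$.

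Define
$$p(y)=\Pr\nolimits_1(y\in S_Z\mid Y=y),\qquad b(y)=\Pr\nolimits_1(y\in\partial S_Z\mid Y=y),$$
$$\alpha(y)=\Pr\nolimits_1(y\in S_Z,\ h(Z)=y\mid Y=y).$$
If $h(z)\notin S_z\cup B$, then $\max c_z<\theta_l$. Moreover,
$$I_1(Z;Y)=\mathbb E_1\log(kc_Z(Y))\le\Pr\nolimits_1(c_Z(Y)\ge\theta_l)\log k+\log(k\theta_l).$$
Therefore
$$\bar b\le3\tau,\qquad \bar\alpha\ge\operatorname{acc}(Z)-\tau-o(1),\qquad \bar p\ge\operatorname{info}(Z)-\tau-o(1).\tag{4}$$

**Step 2: the team.** In domain $e$, compute $Z=g_e(X)$. If $S_Z$ is nonempty, draw an order on it from Lemma A.2, with $j=h(Z)$ when $h(Z)\in S_Z$ and $j=\min S_Z$ otherwise. Output the first element of $S_Z\cap L_e(X)$, and abstain if there is none. The law of the order given $Z$ is the same in all domains.

Put
$$\xi(y)=\tau+b(y)+\delta(y)+\sum_em_e(y),\qquad\text{so that}\quad\bar\xi\le(M+4)\tau+\bar\delta.$$
Condition on $Y=y$, and suppose that $y\in L_e(X)$. Since the shortlist is a clique of $G_e$:

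- the classifier answers if $y\in S_Z$, and only if $y\in S_Z\cup\partial S_Z$;
- it errs only if $y\in\partial S_Z$, or if $y\in S_Z$ and $y$ has an earlier $G_e$-neighbor.

These conditions involve only $Z$ and the order. Given $Y=y$, their probabilities in domains $e$ and 1 differ by at most $\delta(y)$. The event $y\notin L_e(X)$ has probability $m_e(y)$. It follows that $|T_e(y)-p(y)|\le\xi(y)$. By Lemma A.2, it also follows that
$$\sum_e\beta_e(y)\le\sum_em_e(y)+M\delta(y)+Mb(y)+(1+\tau)p(y)-\alpha(y)\le p(y)-\alpha(y)+M\xi(y).$$
Consequently, for every class $y$,
$$T(y)\ge p(y)-\xi(y),\qquad \sigma(y)\ge\alpha(y)-(M+1)\xi(y),\qquad d(y)\le(M+3)\xi(y).$$
Average over $y$ and apply (4). If $\bar\delta\to0$, letting $\tau\to0$ sufficiently slowly with $k$ gives the required teams. ∎

### A.4 Proof of Theorem 3.1: From a Team to a Representation

We use the list form of Fano's inequality. Suppose that, with probability $p$, the output $Z$ is a label within $G$-distance $\ell$ of $Y$. A ball of radius $\ell$ has at most $(D+1)^\ell$ labels. So $H(Y\mid Z)\le\log2+\ell\log(D+1)+(1-p)\log k$, and
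$$\operatorname{info}(Z)\ge p-\frac{\log2+\ell\log(D+1)}{\log k}.\tag{5}$$

Fix $\tau$ and a team $(s_e)$. Let $s'_e$ be $s_e$ with every answer outside $L_e(X)$ replaced by $h_e^*(X)$. Form row $y$ of an auxiliary matrix $A'_e$ by modifying the law of $s'_e$ given $Y=y$ as follows.

1. On the event $y\notin L_e(X)$, replace any answer by $y$. Each remaining mistake is a $G_e$-neighbor of $y$, and occurs only when $s_e$ errs.
2. Move mass from $\bot$ to $y$ until the coverage is $T(y)$.
3. If the score is now negative, move just enough mass from wrong labels to $y$, across the domains, to make it zero.
4. Mix the row with $\mathbf 1_y$, giving the latter weight $\tau$.

The row moves by at most $m_e(y)+d(y)+\tau$ in total variation. The matrices $A'_e$ have a common coverage of at least $T(y)$ and a score of at least $\max(\sigma(y),\tau)$. All their mistakes follow edges of $G$.

Apply Lemma 3.1 to obtain $A'_eK_e=C$, and let $Z$ be $s'_e$ followed by $K_e$. By data processing,
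$$d_{\rm TV}(Q_{e,y},C(y,\cdot))\le m_e(y)+d(y)+\tau.$$
Each step of the walk stops with probability at least $\tau$. Choose $\ell$ with $(1-\tau)^\ell\le\tau$. Then $C(y,\cdot)$ gives mass at least $T(y)-\tau$ to labels within distance $\ell$ of $y$. Together with (5), this yields
$$\bar\delta\le2\big((M+1)\tau+\bar d\big),\qquad \operatorname{acc}(Z)\ge\bar\sigma-\bar d-2\tau,\qquad \operatorname{info}(Z)\ge\bar T-\bar d-3\tau-o(1).$$
Let $\tau\to0$ sufficiently slowly with $k$. This argument did not use the randomness of the relabeling. ∎

### A.5 Proof of Theorem 3.2

Let $q_{e,k}$ be the quantile function of $r_e(X)$ in the problem with $k$ classes, and define $F_k$ accordingly. By bounded convergence, $q_{e,k}\to q_e$ in $L^1$. So $F_k\to F$ uniformly.

**Necessity.** Given $X$, any answer is wrong with probability at least $r_e(X)$. A classifier that answers with probability $\bar T_e$ therefore has $\bar\beta_e\ge\int_0^{\bar T_e}q_{e,k}$. Since $0\le\bar T-\bar T_e\le\bar d$, every team satisfies $\bar\sigma\le F_k(\bar T)+M\bar d$. Apply Theorem 3.1 and pass to a subsequence along which $\bar T\to T$. This gives $T\ge\iota$ and $a\le F(T)$.

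**Sufficiency.** Let $T\ge\iota$ and $F(T)\ge a$. Use Chow's rule: answer $h_e^*(X)$ on the fraction $T$ of inputs with smallest $r_e(X)$, randomizing at the threshold. By symmetry, $T_e(y)=T$ and $\sigma(y)=F_k(T)$ for all $e,y$. The defect tends to zero because $F(T)\ge0$, so Theorem 3.1 applies.

**Exact invariance.** If $a>0$, then $\sigma:=F_k(T)\ge a/2$ for large $k$. Lemma 3.1 then applies directly to Chow's rules. It gives exact GLS with accuracy at least $\sigma$ on every class.

It remains to bound the information. By symmetry, the label-to-label part of each $A_e$ has a constant diagonal, constant row sums and constant column sums. So at each step, given the sequence of domains visited, the current label of the walk is uniform.

Fix $\tau$. The initial answer is a mistake along a non-edge of $G$ with probability at most $\tau$. Each later step jumps along a non-edge with probability at most $M\tau/\sigma$, and the expected number of steps is at most $1/\sigma$. Thus $Z$ is a label within distance $\ell$ of $Y$ with probability at least
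$$T-\tau-M\tau/\sigma^2-(1-\sigma)^\ell.$$
Apply (5), let $k\to\infty$, and then let $\ell\to\infty$ and $\tau\to0$. This gives $\liminf\operatorname{info}(Z)\ge T$.

Finally, $1-\sum_eq_e$ is nonincreasing, so $\max F=\int_0^1(1-\sum_eq_e)_+$. This proves (1). ∎

### A.6 Proof of Theorem 3.3

Let $W$ be a set of $k$ heaviest words, and let $\theta$ be the smallest weight in $W$. Words outside $W$ have weight at most $\theta$. Since every $t_e<1$, the set $W$ is closed under deleting the first or the last letter.

Let $I_e\subseteq W$ be the set of words $w$ that do not start with $e$ and satisfy $ew\in W$. For an injection $\pi:I_e\to[k]$, consider the box of vectors $v\in\mathbb R^k$ with
$$v_{\pi(w)}\in[t_w-\theta,\,t_w]\quad(w\in I_e),\qquad v_j\in[0,\theta/t_e]\quad(j\notin\pi(I_e)).$$
Let $\mathcal P_e\subset\mathbb R^k_{\ge0}$ be the convex hull of these boxes.

**Lemma A.3.** *For every $y\in[k]$ and all $v^e\in\mathcal P_e$, there is $c\in\mathbb R^k$ with $c_y=1$, $\sum_jc_j=\Lambda_k$, and $c-t_ev^e\in\mathcal P_e$ for every $e$.*

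*Proof.* The tuples $(v^e)$ for which such a $c$ exists form a convex set. So we may assume that each $v^e$ lies in the box of an injection $\pi_e$.

Place the words of $W$ on the $k$ coordinates as follows. The empty word requests $y$, and the word $ew$ requests $\pi_e(w)$. Each requested coordinate goes to a heaviest word requesting it. The remaining words are placed bijectively on the unrequested coordinates. Let $c_j$ be the weight of the word at $j$. Then $c_y=1$ and $\sum_jc_j=\Lambda_k$.

Fix $e$, and write $v=v^e$ and $x=c-t_ev$. The coordinates split into groups of three kinds.

1. A coordinate $j=\pi_e(w)$ held by $ew$. Here $x_j=t_e(t_w-v_j)\in[0,\theta]$.
2. A coordinate $j\notin\pi_e(I_e)$ held by a word $u$ not starting with $e$. Here $x_j\in[t_u-\theta,t_u]$.
3. A pair $(j,j')$, where $j=\pi_e(w)$ is held by a word $u\ne ew$ and $j'$ is held by $ew$. Then $u$ does not start with $e$, we have $t_u\ge t_{ew}\geq\theta$, and $j'$ was unrequested. Hence $x_j,x_{j'}\in[0,t_u]$ and
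$$x_j+x_{j'}=t_u+t_e(t_w-v_j)-t_ev_{j'}\in[t_u-\theta,\,t_u+\theta].$$
So $(x_j,x_{j'})$ is a convex combination of $(t_u-\theta,0)$, $(t_u,0)$, $(t_u,\theta)$ and their reflections.

Each word $u\in W$ not starting with $e$ occurs in exactly one group of kind 2 or 3. If $u\notin I_e$, then $eu\notin W$, so $t_u\le\theta/t_e$ and every coordinate of its group lies in $[0,\theta/t_e]$. If $u\in I_e$, its group is a convex combination of points with one coordinate in $[t_u-\theta,t_u]$ and any other coordinate in $[0,\theta]$. Taking the product of these combinations over the groups shows that $x\in\mathcal P_e$. ∎

**Upper bounds.** Write the confusion matrix of the given classifier in domain $e$ as $A_e=(I+t_eN_e)/(1+t_e)$, where $N_e$ is stochastic.

Consider the compact convex set of tuples $(V_e)$ of $k\times k$ matrices such that the rows of $V_e$ lie in $\mathcal P_e$. Map $(V_e)$ to the collection of all tuples in this set of the form $(C-t_eN_eV_e)_e$, where $C$ has unit diagonal and row sums $\Lambda_k$. The rows of $N_eV_e$ lie in $\mathcal P_e$, so this collection is nonempty by Lemma A.3. The correspondence has convex values and a closed graph. By Kakutani's theorem it has a fixed point, that is,
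$$(I+t_eN_e)V_e=C,\qquad V_e\ge0\qquad\text{for all }e.$$

Put $K_e=(1+t_e)V_e/\Lambda_k$. Then $A_eK_e=C/\Lambda_k$. The matrix $A_e$ is stochastic, and it is invertible because $t_e<1$. Hence the rows of $K_e$ sum to one. Post-processing by $K_e$ gives exact GLS with accuracy $1/\Lambda_k$ on every class.

For (b), use the original classifier with probability $\delta/\varepsilon$ and this representation otherwise. The original classifiers have mismatch at most $\varepsilon$, since each puts mass at least $1-\varepsilon$ on the true label. The mixture has mismatch at most $\delta$ and meets the stated error bound.

**Lower bounds.** Take $W$ as the label set. Domain $f$ pairs $u$ with $uf$ whenever both are words in $W$. The input is the label, replaced by its partner (if it has one) with probability $\varepsilon_f$.

Let $C_f$ be the confusion matrix of any encoder and head in domain $f$. The input laws satisfy $P_{f,u}\ge t_fP_{f,uf}$, so $C_f(u,\cdot)\ge t_fC_f(uf,\cdot)$. Suppose all diagonal entries are at least $a$ and all mismatches are at most $\delta$.

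Let $W_u$ be the set of words in $W$ with prefix $u$. Let $e(u)$ be the last letter of $u$. For the empty word, let $e(\emptyset)$ be any one-letter word in $W$. Put $\mu(u)=C_{e(u)}(u,W_u)$, so that $\mu(\emptyset)=1$. Splitting $W_u$ into $\{u\}$ and the sets $W_{uf}$ gives
$$\mu(u)\ge a+\sum_{f:\,uf\in W}\big(t_f\,\mu(uf)-\delta\,\mathbb 1\{f\ne e(u)\}\big).$$
Multiply by $t_u$ and sum over $u\in W$. All terms $t_u\mu(u)$ with $u\ne\emptyset$ cancel, leaving
$$1\ge a\Lambda_k-\delta\Big(\sum_{uf\in W}t_u-1\Big).$$
For $\delta=0$ this gives $a\le1/\Lambda_k$, which proves (a). For equal errors, the sum equals $(\Lambda_k-1)(1-\varepsilon)/\varepsilon$. Rearranging gives $1-a\ge\delta+(1-\delta/\varepsilon)(1-1/\Lambda_k)$, which proves (b). ∎

### A.7 Proof of Proposition 4.1

In every domain the input is the label, except that source $e\le m$ swaps the labels $e$ and $k$ with probability $\varepsilon$. The two targets have label distributions $q$ and $(q+\mathbf 1_k)/2$, where $q$ is uniform. Write $Q_{*,y}$ for their common class-conditional feature laws.

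Exact alignment under the true weights says that $\sum_yp(y)Q_{e,y}=\sum_yp(y)Q_{*,y}$ for every source $e$ and both target label distributions $p$. Subtracting the first identity from twice the second gives $Q_{e,k}=Q_{*,k}$.

For $e\le m$ we have $P_{e,k}\ge\frac{\varepsilon}{1-\varepsilon}P_{e,e}$. So the head $h$ satisfies
$$Q_{*,k}(h=e)=Q_{e,k}(h=e)\ge\frac{\varepsilon}{1-\varepsilon}\,Q_{e,e}(h=e)\ge\frac{a\varepsilon}{1-\varepsilon}.$$
Summing over $e\le m$ gives the stated bound on the target error of class $k$. ∎
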